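\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\boldsymbol\theta}

\begin{document}

\title{Level Repulsion for Random Hankel and Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

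\begin{abstract}
We consider $n\times n$ random Hankel and Toeplitz matrices, rescaled by $n^{-1/2}$, and estimate the probability that an interval of length $s/n$, $s\le 1$, contains at least $k$ eigenvalues. The underlying variables are assumed to have bounded moments of order $2k$ and a joint density $e^{-U}$ with $\nabla^2U$ bounded above. For Hermitian Toeplitz matrices, and for the even and odd parts of real symmetric Toeplitz matrices, the probability is at most $C(s\log(n/s))^{2k-1}$ for $k\geq2$. For independent standard Gaussian variables and large $n$ it is at least $cs^{2k-1}$, on average over the position of the interval in $[-2,2]$. Hence these matrices have all the repulsion exponents of the semi-Poisson process, as predicted by numerical studies. For real Hankel matrices and $k\ge4$ we prove the upper bound $C(s\log(n/s))^{2k-3}$, whose exponent also exceeds the Poisson value $k$.
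\end{abstract}

\maketitle

\section{Introduction}

Universality in random matrix theory concerns two scales. On the global scale, the eigenvalues of a Wigner matrix follow the semi-circle law. On the scale $1/n$ of their mean spacing, they repel each other in a way that depends on the symmetry class only. For both statements one would like to know what remains when the entries are strongly dependent.

A natural test is provided by matrices with independent diagonals or skew-diagonals. If the entries on each of them have a common correlation tending to $c$, the limiting spectral distribution was identified by Friesen and L\"owe \cite{FL} for diagonals and by Schubert \cite{Sch} for skew-diagonals. It interpolates, by a free convolution, between the semi-circle law at $c=0$ and the limits for random Toeplitz or Hankel matrices \cite{BDJ,HM} at $c=1$. The Toeplitz limit has a bounded density by a theorem of Sen and Vir\'ag \cite{SV}. These results say nothing about the interaction of neighbouring eigenvalues. In this paper we study that interaction at the endpoint $c=1$, where the whole matrix is built from $O(n)$ random variables.

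The strength of the repulsion is measured by the exponents $\alpha_k$ in
\begin{equation}\label{exponent}
\PP(\text{an interval of length $s/n$ contains at least $k$ eigenvalues})\approx s^{\alpha_k},\qquad s\ll1 .
\end{equation}
For a Poisson process $\alpha_k=k$, for the GOE $\alpha_k=k(k+1)/2$, and for the GUE $\alpha_k=k^2$; see \cite{ESY} for estimates of this type for Wigner matrices. On the basis of simulations, Hammond and Miller \cite{HM} conjectured Poisson spacings for real symmetric Toeplitz matrices. Bogomolny \cite{Bog} found numerically that Hermitian Toeplitz matrices, and the even and odd parts of real symmetric ones, are well described by the \emph{semi-Poisson process}. This process consists of every second point of a Poisson process, so that
\[
\alpha_k=2k-1 .
\]
Bogomolny and Giraud \cite{BG} gave heuristic arguments for such intermediate statistics and observed them for Hankel matrices as well. To our knowledge, no repulsion estimate that is uniform in $n$ has been proved for any of these ensembles.

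Our main results establish \eqref{exponent} with $\alpha_k=2k-1$ for every $k\geq2$, for Gaussian Hermitian Toeplitz matrices and for both parts of Gaussian real symmetric Toeplitz matrices. The upper bound holds for every interval and for a class of smooth non-Gaussian distributions, with a logarithmic loss. The lower bound has no such loss, but is averaged over the position of the interval. For Hankel matrices we prove the corresponding upper bound with exponent $2k-3$, for $k\geq4$. As a consequence, the smallest gap of a Gaussian Hermitian Toeplitz matrix is at least $n^{-3/2}(\log n)^{-3}$ with high probability, whereas $n$ independent points have a gap of order $n^{-2}$. Because of the logarithms, the upper bounds detect repulsion only when $s$ is below a negative power of $\log n$. In particular, we do not prove convergence to a local limit process.

There are two difficulties. Firstly, a row of a Toeplitz or Hankel matrix is almost determined by the other rows, so that the method of \cite{ESY} is not available. In the Fourier basis a Gaussian Toeplitz matrix contains independent diagonal noise, which is the starting point of \cite{SV}. However, Minami's estimate and its extensions \cite{Min,GV,BHS,CGK} extract from such noise only the Poisson exponent $k$, as they must, since they also apply to diagonal matrices. We obtain $k-1$ further factors of $s$ from the fact that the commutator with a shift has rank two. This low \emph{displacement rank} is classical in numerical linear algebra \cite{KKM,HR}. It forces all but one direction in a cluster of eigenvectors to have small boundary values. We convert these additional constraints into a probability estimate by bounding the area of a rational map.

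Secondly, for the lower bound one has to produce $k$ close eigenvalues by adjusting only $2k-1$ variables instead of $k(k+1)/2$. We show that a typical Gaussian Toeplitz matrix acquires a prescribed eigenvalue of multiplicity $k$ after a bounded change of $2k-1$ typical Fourier coordinates. We then measure the neighbourhoods of these degenerate matrices.

The paper is organized as follows. Section \ref{sec_main} contains the ensembles and the main results. In Section \ref{sec_prelim} we describe the displacement structure and prove the area estimate. In Section \ref{sec_clusters} we derive the lemmas for the upper and the lower bound, and in Section \ref{sec_proofs} we complete the proofs.

\section{Main Results}\label{sec_main}

For real random variables $x_l$ and $1\le p,q\le n$ we set
\[
H_n\coloneqq\frac1{\sqrt n}[x_{p+q}],\qquad
T_n\coloneqq\frac1{\sqrt n}[x_{|p-q|}],\qquad
T_n^{\C}\coloneqq\frac1{\sqrt n}[a_{p-q}],
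\]
where $a_0=x_0$ and $a_{\pm l}=(x_l\pm ix_{-l})/\sqrt2$ for $l\ge1$. The matrix $T_n$ is the direct sum of its restrictions $T_n^+$ and $T_n^-$ to the spaces $\{v\in\R^n:v_{n+1-p}=\pm v_p\}$. We write $\N_A(I)$ for the number of eigenvalues of $A$ in $I$, counted with multiplicity.

Let $x\in\R^d$ be the vector of the variables that occur in the matrix. For an integer $k$ and a constant $L$ we consider the following conditions:
\begin{enumerate}
\item[(A1)] $x$ has a density $e^{-U}$ with $U\in C^2(\R^d)$ and $\nabla^2U\le L\cdot\mathrm{Id}$.
\item[(A2)] $\E|x_l|^{2k}\le L$ for all $l$.
\item[(G)] The $x_l$ are independent standard Gaussian variables.
\end{enumerate}

\begin{remark}
Condition (G) implies (A1) and (A2) with $L=L(k)$. Condition (A1) requires neither independence nor convexity. For instance, it holds for the sum of any bounded random vector and an independent Gaussian vector with covariance $L^{-1}\mathrm{Id}$.
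\end{remark}

\begin{theorem}\label{thm_upper}
Let $k\ge2$, let $A$ be one of $T_n^{\C},T_n^+,T_n^-$, and suppose that (A1) and (A2) are satisfied. There is $C=C(k,L)$ such that for all $n\ge3$ and all intervals $I$ with $0<|I|\le1/n$
\[
\PP(\N_A(I)\ge k)\le C\Big(n|I|\log\frac1{|I|}\Big)^{2k-1}.
\]
\end{theorem}

Apart from the logarithm, this bound is optimal in both $n$ and $|I|$.

\begin{theorem}\label{thm_lower}
Let $k\ge2$, let $A$ be one of $T_n^{\C},T_n^+,T_n^-$, and suppose that (G) is satisfied. Let $\mathcal E$ be a bounded interval and $\varepsilon_0>0$. There are $c>0$ and $n_0$, depending on $k,\mathcal E,\varepsilon_0$ only, such that, if $n\ge n_0$ and $\E\N_A(\mathcal E)\ge\varepsilon_0n$, then
\[
\int_{\mathcal E}\PP\Big(\N_A\big(\big[E-\tfrac s{2n},E+\tfrac s{2n}\big]\big)\ge k\Big)\,dE\ge c\,s^{2k-1},\qquad 0<s\le1 .
\]
\end{theorem}

Since $\E\tr A^2\le n$, the assumption holds for large $n$ with $\mathcal E=[-2,2]$ and $\varepsilon_0=1/5$. For constant skew-diagonals we have the following result.

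\begin{theorem}\label{thm_hankel}
Let $k\ge4$ and suppose that (A1) and (A2) are satisfied. There is $C=C(k,L)$ such that for all $n\ge3$ and all intervals $I$ with $0<|I|\le1/n$
\[
\PP(\N_{H_n}(I)\ge k)\le C\Big(n|I|\log\frac1{|I|}\Big)^{2k-3}.
\]
\end{theorem}

\begin{corollary}\label{cor_gaps}
Suppose that (G) is satisfied. Let $k\geq2$ and $\alpha=2k-1$ for $T_n^{\C},T_n^\pm$, and let $k\geq4$ and $\alpha=2k-3$ for $H_n$. With probability tending to one, the ordered eigenvalues satisfy
\[
\min_i(\lambda_{i+k-1}-\lambda_i)\ge n^{-1-1/(\alpha-1)}(\log n)^{-3}.
\]
For $T_n^{\C},T_n^\pm$, large $n$ and $0<\delta\le1/n$, the expected number of indices $i$ with $\lambda_{i+k-1}-\lambda_i\le\delta$ is at least $c(k)\,n(n\delta)^{2k-2}$.
\end{corollary}

\begin{remark}
For $n$ independent uniform points in an interval, the minimum in Corollary \ref{cor_gaps} is of order $n^{-1-1/(k-1)}$, which is smaller by a power of $n$. In the other direction, let $E$ be uniform on $\mathcal E$. The bound of Theorem \ref{thm_lower} passes to every limit point of the processes $\sum_i\delta_{n(\lambda_i-E)}$. Taking $k=3$, we see that no such limit is the GOE or GUE sine process, for which $\alpha_3=6$ and $\alpha_3=9$ respectively.
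\end{remark}

\section{Preliminaries, Notation and Displacement Structure}\label{sec_prelim}

Throughout, $A$ is one of $H_n,T_n^\pm,T_n^{\C}$. We regard it as a symmetric operator on a real Euclidean space $\HH$. For $H_n$ this is $\R^n$, for $T_n^\pm$ it is the parity class, and for $T_n^{\C}$ it is the invariant real subspace $\{v\in\C^n:v_{n+1-p}=\overline{v_p}\}$. The scalar product extends to a complex \emph{bilinear} form $v^Tv'$ on the complexification $\HH_{\C}$, and transposes refer to this form. For $T_n^{\C}$ we have $\HH_{\C}=\C^n$ and $v^Tv'=\sum_pv_{n+1-p}v'_p$, so that every complex Toeplitz matrix is symmetric.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, operator and Hilbert--Schmidt norms. The operator $A=A(x)$ is linear in $x$, and we extend it complex linearly to $\C^d$. The letters $c,C$ denote positive constants that depend only on the parameters named in the theorem under consideration, and $a\asymp b$ means $cb\le a\le Cb$.

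\subsection{The shifted matrix}
Let $a(p,q)$ be the entries of the $n\times n$ matrix. We extend their defining formula to $q=0$ and $q=n+1$. This involves at most two further variables, which we take to be independent standard Gaussians and adjoin to $x$. Conditions (A1) and (A2) persist after increasing $L$. We use the two grids
\[
\Theta\coloneqq\{2\pi j/n:0\le j<n\},\qquad\Theta'\coloneqq\Theta+\pi/n .
\]

\begin{lemma}\label{lem_structure}
Let $r=2$ for $H_n$ and $r=1$ otherwise. There are a deterministic symmetric operator $J$ on $\HH_{\C}$ with $\|J\|\le2$, a deterministic isometry $\beta:\C^r\to\HH_{\C}$, and a map $h(x):\C^r\to\HH_{\C}$, linear in $x$, with the following properties.
\begin{enumerate}
\item[(i)] The operator $B(x)\coloneqq A(x)J+h(x)\beta^T$ is symmetric, and $\|A(x)\|+\|h(x)\|\le C|x|$.
\item[(ii)] For $\theta\in\R$ there are $\tau_\theta\in\C^d$, $e_\theta\in\HH_{\C}$ and $y(\theta)\in\C$ with $|\tau_\theta|,|y(\theta)|\le2$ and
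\[
A(\tau_\theta)=e_\theta e_\theta^T,\qquad B(\tau_\theta)=y(\theta)\,e_\theta e_\theta^T .
\]
In the Toeplitz cases $\tau_\theta\in\R^d$ and $e_\theta\in\HH$.
\item[(iii)] With $\hat v(\theta)\coloneqq e_\theta^Tv$ we have $\sum_{\theta\in\Theta}|\hat v(\theta)|^2=\sum_{\theta\in\Theta'}|\hat v(\theta)|^2=|v|^2$ for $v\in\HH_{\C}$.
\item[(iv)] $\sum_{\theta\in\Theta}\sum_{\theta'\in\Theta'}|y(\theta)-y(\theta')|^{-1}\le Cn^2\log^2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_1,\dots,\delta_n$ be the standard basis and let $S$ be the shift, $S\delta_q=\delta_{q+1}$ for $q<n$ and $S\delta_n=0$.

For $H_n$ take $J=S+S^T$, $\beta=(\delta_1,\delta_n)$ and $h=(a(\cdot,0),a(\cdot,n+1))$. Then $B_{pq}=a(p,q-1)+a(p,q+1)$ is a Hankel matrix. Set $\tau_\theta=n^{-1/2}(e^{il\theta})_l$, $e_\theta=n^{-1/2}(e^{ip\theta})_p$ and $y(\theta)=2\cos\theta$.

For $T_n$ the same formulas for $J$ and $B$ give symmetric Toeplitz matrices, which preserve both parity classes. On these classes $B-AJ=h\beta^T$ with
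\[
\beta=(\delta_1\pm\delta_n)/\sqrt2,\qquad h=(a(\cdot,0)\pm a(\cdot,n+1))/\sqrt2 .
\]
Set $\tau_\theta=n^{-1/2}(\cos l\theta)_l$ and $y(\theta)=2\cos\theta$. With $\tilde p=p-\frac{n+1}2$, statement (ii) holds with $e_\theta=n^{-1/2}(\cos\tilde p\theta)_p$ for $T_n^+$ and $e_\theta=n^{-1/2}(\sin\tilde p\theta)_p$ for $T_n^-$.

For $T_n^{\C}$ take $J=S$, $\beta=\delta_1$ and $h=a(\cdot,n+1)$. Here $\beta^Tv=v_n$, so that $B_{pq}=a(p,q+1)$ is a Toeplitz matrix. Let $\tau_\theta$ be the real vector for which $a_l=n^{-1/2}e^{il\theta}$, and set $e_\theta=n^{-1/2}(e^{i\tilde p\theta})_p$ and $y(\theta)=e^{-i\theta}$.

This proves (i) and (ii), and (iii) is the orthogonality of characters. For (iv) note that $\sum_{\varphi\in\Theta'}|\sin\frac\varphi2|^{-1}\le Cn\log n$. This settles the case $y=e^{-i\theta}$. If $y=2\cos\theta$, then $|y(\theta)-y(\theta')|=4|\sin\frac{\theta+\theta'}2\sin\frac{\theta-\theta'}2|$, and the map $(\theta,\theta')\mapsto(\theta+\theta',\theta-\theta')$ into $\Theta'\times\Theta'$, taken modulo $2\pi$, is at most two-to-one.
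\end{proof}

Put $W\coloneqq(\beta,h):\C^{2r}\to\HH_{\C}$ and $\Omega\coloneqq\left(\begin{smallmatrix}0&\mathrm{Id}_r\\-\mathrm{Id}_r&0\end{smallmatrix}\right)$. The symmetry of $B$ is the displacement equation
\[
AJ-JA=\beta h^T-h\beta^T=W\Omega W^T .
\]
For $z=E+i\eta$ with $\eta>0$ we set
\[
G\coloneqq(A-z)^{-1},\qquad R\coloneqq\eta G,\qquad Y\coloneqq RW .
\]
Then $R=R^T$, $\|R\|\le1$ and
\begin{equation}\label{commutator}
JG-GJ=GW\Omega W^TG .
\end{equation}
The derivatives of $R$ and $Y$ with respect to $x$ in a direction $\tau\in\R^d$ are
\begin{equation}\label{derivatives}
dR(\tau)=-\eta^{-1}RA(\tau)R,\qquad dY(\tau)=-RA(\tau)GW+R\,(0,h(\tau)).
\end{equation}

\subsection{An area estimate}
For orthonormal vectors $f_1,\dots,f_\nu\in\R^d$ and a smooth map $\Phi$ from $\R^d$ to a real Euclidean space, let
\[
\Jac_f\Phi\coloneqq|d\Phi(f_1)\wedge\dots\wedge d\Phi(f_\nu)| .
\]
Spaces of complex matrices are regarded as real Euclidean spaces with the norm $\|\cdot\|_2$.

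\begin{lemma}\label{lem_area}
Suppose that (A1) holds and that the ranges of $A(f_1),\dots,A(f_\nu)$ lie in a common subspace of $\HH$ of dimension at most $2\nu$. Then for all $E\in\R$, $\eta>0$ and $\lambda\ge0$
\[
\E\big[\one\{\lambda\|Y\|_2\le1\}\,\Jac_f(R,\lambda Y)\big]\le C(\nu,L).
\]
\end{lemma}

\begin{proof}
We condition on the component $x^0$ of $x$ orthogonal to the $f_i$ and write $x=x^0+\sum_iu_if_i$. Let $U_0(u)$ be the restriction of $U$ to this affine space. By (A1), for every $u$,
\[
\int_{\R^\nu}e^{-U_0}\ge e^{-U_0(u)}\int_{\R^\nu}e^{-\nabla U_0(u)\cdot w-L|w|^2/2}\,dw\ge e^{-U_0(u)}(2\pi/L)^{\nu/2}.
\]
Hence the conditional density of $u$ is bounded, and it suffices to bound the integral with respect to Lebesgue measure.

We have $A(x)=A(x^0)+PM(u)P^T$, where $P$ is a fixed isometry of rank at most $2\nu$ and $M$ is linear in $u$. With $G_0=G(x^0)$, the resolvent identity gives
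\[
G=G_0-G_0PM(\mathrm{Id}+P^TG_0PM)^{-1}P^TG_0 .
\]
The determinant of $\mathrm{Id}+P^TG_0PM$ has no real zeros, and $W$ is affine in $u$. Therefore $\Phi(u)\coloneqq(R-R(x^0),\lambda Y)$ is a quotient of a vector-valued polynomial and a positive polynomial, both of degree at most some $D=D(\nu)$. In particular, $\Phi$ takes its values in a linear space of dimension at most $C(\nu)$, spanned by the coefficients of the numerator. Moreover, $R-R(x^0)$ has rank at most $2\nu$ and norm at most $2$. Thus $|\Phi|\le C(\nu)$ on the set $\{\lambda\|Y\|_2\le1\}$.

Choose orthonormal coordinates in that linear space. By the Cauchy--Binet formula, $\Jac_f\Phi$ is at most the sum of $|\det d\Phi_Q|$ over the boundedly many projections $\Phi_Q$ onto $\nu$ coordinates. By B\'ezout's theorem, each point has at most $D^\nu$ preimages under $\Phi_Q$ at which $\det d\Phi_Q\ne0$. The area formula now bounds the integral of $|\det d\Phi_Q|$ over our set by $D^\nu$ times the volume of a ball of radius $C(\nu)$.
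\end{proof}

\section{Clusters of $k$ Eigenvalues}\label{sec_clusters}

\subsection{Constraints imposed by a cluster}\label{subsec_upper}
This subsection is deterministic. Let $I=[E-\eta,E+\eta]$ and $z=E+i\eta$. Fix $x$ with $\N_A(I)\ge k$, and assume that
\[
\ell\coloneqq k-2r+1\ge1 .
\]
Let $V\subset\HH_{\C}$ be the complex span of $k$ orthonormal eigenvectors with eigenvalues in $I$. We call a linear form $\alpha$ on $\C^d$ \emph{small} if
\begin{equation}\label{small}
|\alpha(\tau)|\le C\eta\Big(\|dR(\tau)\|_2+\frac{\|dY(\tau)\|_2}{\|Y\|_2}\Big)\qquad\text{for all }\tau\in\R^d,
\end{equation}
where $C$ depends on $k$ only. Note that $Y\neq0$ because $\beta\neq0$. By Lemma \ref{lem_area}, each of a family of independent small forms will contribute a factor $\eta$ to the probability of a cluster.

\begin{lemma}\label{lem_small}
There is a subspace $V_0\subset V$ of dimension $\ell$ such that, for all unit vectors $v,w\in V$ and $v'\in V_0$, the forms
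\[
\tau\mapsto v^TA(\tau)w\qquad\text{and}\qquad\tau\mapsto v^TB(\tau)v'
\]
are small.
\end{lemma}

\begin{proof}
Every $v\in V$ equals $R\xi$, where $\xi=(A-z)v/\eta$ satisfies $|\xi|\le\sqrt2|v|$. By \eqref{derivatives}, for arbitrary $\xi,\xi'\in\HH_{\C}$,
\begin{equation}\label{first_forms}
(R\xi)^TA(\tau)R\xi'=-\eta\,\xi^TdR(\tau)\xi' .
\end{equation}
This proves the claim for the first family.

Let $\sigma$ be the $2r$-th singular value of $Y$, so that $|Yb|\ge\sigma|b|$ for $b\in\C^{2r}$. By \eqref{commutator},
\[
\sigma\|Y\|\le\|Y\Omega Y^T\|=\eta\|JR-RJ\|\le4\eta .
\]
We have $|Y^T\xi'|\le\sigma|\xi'|$ for all $\xi'$ in a subspace of codimension at most $2r-1$. Since $\|Y\|_2\le2\|Y\|$, there is a subspace $V_0\subset V$ of dimension $\ell$ such that
\begin{equation}\label{boundary}
|Y^T\xi'|\le C\eta/\|Y\|_2\qquad\text{for all unit vectors }v'=R\xi'\in V_0 .
\end{equation}
Now let $v=R\xi$ and $v'=R\xi'$. Equation \eqref{commutator} gives $Jv'=RJ\xi'+GW\Omega W^Tv'$, and hence
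\[
v^TB(\tau)v'=v^TA(\tau)RJ\xi'+v^TA(\tau)GW\Omega W^Tv'+v^Th(\tau)\beta^Tv' .
\]
The vector $\Omega W^Tv'=\Omega Y^T\xi'$ has the components $h^Tv'$ and $-\beta^Tv'$. Comparing the last two terms with \eqref{derivatives}, we obtain the identity
\begin{equation}\label{key}
v^TB(\tau)v'=(R\xi)^TA(\tau)RJ\xi'-\xi^T\,dY(\tau)\,\Omega Y^T\xi' .
\end{equation}
The first term is small by \eqref{first_forms} and the second one by \eqref{boundary}.
\end{proof}

Next we find $k+\ell$ small forms which are quantitatively independent. For $\bt\in\Theta^k$ and an orthonormal basis $\psi_1,\dots,\psi_k$ of $V$, set
\[
D_V(\bt)\coloneqq\big|\det[\hat\psi_a(\theta_b)]_{a,b}\big|^2 .
\]
This does not depend on the basis. Define $D_{V_0}(\bt')$ for $\bt'\in(\Theta')^\ell$ in the same way. By Lemma \ref{lem_structure}(iii) and the Cauchy--Binet formula,
\begin{equation}\label{total}
\sum_{\bt}D_V(\bt)=k!,\qquad\sum_{\bt'}D_{V_0}(\bt')=\ell!\,.
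\end{equation}

\begin{lemma}\label{lem_det}
There is a set $\mathcal T\subset\Theta^k$ with $\sum_{\bt\in\mathcal T}D_V(\bt)\ge k!/2$ and the following property. For all $\bt\in\mathcal T$ and $\bt'\in(\Theta')^\ell$ there are an injection $\iota:\{1,\dots,\ell\}\to\{1,\dots,k\}$ and small forms $\alpha_1,\dots,\alpha_{k+\ell}$ such that, with $\vartheta=(\bt,\bt')$,
\[
\big|\det[\alpha_i(\tau_{\vartheta_j})]_{i,j}\big|\ge c\,D_V(\bt)D_{V_0}(\bt')\prod_{b=1}^\ell|y(\theta'_b)-y(\theta_{\iota(b)})| .
\]
\end{lemma}

\begin{proof}
Let $w(\theta)=\sum_a|\hat\psi_a(\theta)|^2$. Then $\sum_{\theta\in\Theta}w(\theta)=k$, and $D_V(\bt)\le\prod_aw(\theta_a)$ by Hadamard's inequality. Let $\mathcal T$ consist of the tuples with
\[
D_V(\bt)>\frac{k!}{2k^k}\prod_aw(\theta_a).
\]
The other tuples contribute at most $k!/2$ to the first sum in \eqref{total}.

Let $\bt\in\mathcal T$. The matrix $[\hat\psi_a(\theta_b)/\sqrt{w(\theta_b)}]$ has unit columns and a determinant bounded away from zero, so its inverse is bounded. Hence there is a basis $v_1,\dots,v_k$ of $V$ with
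\[
\hat v_a(\theta_b)=\delta_{ab}\sqrt{w(\theta_b)},
\]
such that both transition matrices between $(v_a)$ and $(\psi_a)$ are bounded in terms of $k$.

Choose an orthonormal basis $v'_1,\dots,v'_\ell$ of $V_0$ with $\hat v'_b(\theta'_j)=0$ for $j<b$, beginning with $v'_\ell$. Then $\prod_b|\hat v'_b(\theta'_b)|=D_{V_0}(\bt')^{1/2}$. Expanding the $v'_b$ in the basis $(v_a)$ expresses $\det[\hat v'_b(\theta'_j)]$ as a combination, with bounded coefficients, of the $\ell\times\ell$ minors of $[\hat v_a(\theta'_j)]$. By the Leibniz formula there is therefore an injection $\iota$ with
\[
\prod_b|\hat v_{\iota(b)}(\theta'_b)|\ge c\,D_{V_0}(\bt')^{1/2}.
\]
For $a\le k$ and $b\le\ell$ we set
\[
\alpha_a(\tau)\coloneqq v_a^TA(\tau)v_a,\qquad
\alpha_{k+b}(\tau)\coloneqq v_{\iota(b)}^T\big(B(\tau)-y(\theta_{\iota(b)})A(\tau)\big)v'_b .
\]
These forms are small by Lemma \ref{lem_small}. By Lemma \ref{lem_structure}(ii),
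\[
\alpha_a(\tau_\theta)=\hat v_a(\theta)^2,\qquad
\alpha_{k+b}(\tau_\theta)=\big(y(\theta)-y(\theta_{\iota(b)})\big)\,\hat v_{\iota(b)}(\theta)\,\hat v'_b(\theta).
\]
The second expression vanishes at $\theta_1,\dots,\theta_k$ and at $\theta'_1,\dots,\theta'_{b-1}$. Thus the matrix $[\alpha_i(\tau_{\vartheta_j})]$ is triangular, and multiplying its diagonal entries proves the claim.
\end{proof}

\subsection{Constructing clusters under (G)}\label{subsec_lower}
We now work under the assumptions of Theorem \ref{thm_lower}, with $n$ large, and put $\nu\coloneqq2k-1$. The auxiliary variables of Section \ref{sec_prelim} are no longer needed, and we delete them from $x$ and $\tau_\theta$. For $\theta,\theta'\in\Theta$ we then have
\begin{equation}\label{gram}
\langle\tau_\theta,\tau_{\theta'}\rangle=
\begin{cases}
2\cdot\one\{\theta=\theta'\}-1/n&\text{for }T_n^{\C},\\[2pt]
\frac12\one\{\theta=\theta'\}+\frac12\one\{\theta\equiv-\theta'\bmod2\pi\}&\text{for }T_n^\pm .
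\end{cases}
\end{equation}
Let $\Q$ be the law of the independent triple $(E,\bt,x)$, where $E$ is uniform on $\mathcal E$ and $\bt$ is uniform on $\Theta^\nu$. We call $x+\operatorname{span}(\tau_{\theta_1},\dots,\tau_{\theta_\nu})$ the \emph{fibre} through $x$. The first lemma finds a degenerate matrix in a bounded part of most fibres.

\begin{lemma}\label{lem_degenerate}
For every $\varepsilon>0$ there is $K$ such that, for large $n$ and with $\Q$-probability at least $1-\varepsilon$, there is $t\in[-K,K]^\nu$ with
\[
\dim\ker\Big(A+\sum_jt_je_{\theta_j}e_{\theta_j}^T-E\Big)\ge k .
\]
\end{lemma}

\begin{proof}
Integrals over $\theta$ are taken with respect to $d\theta/2\pi$ on $[0,2\pi)$. The map $v\mapsto\sqrt n\,\hat v$ is an isometry from $\HH$ onto a space $\mathcal P_n\subset L^2$ of real trigonometric polynomials with frequencies $p-\frac{n+1}2$, $1\le p\le n$. For $T_n^{\C}$ it consists of all such polynomials, and for $T_n^\pm$ of the even or the odd ones. Under this isometry $e_\theta e_\theta^T$ becomes the bilinear form $n^{-1}\phi(\theta)\phi'(\theta)$ in $\phi,\phi'\in\mathcal P_n$, and $A-E$ becomes the form $\int f\phi\phi'$, where
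\[
f(\theta)\coloneqq n^{-1/2}\sum_{|l|<n}a_le^{-il\theta}-E
\]
and $a_l\coloneqq x_{|l|}$ in the real case. Note that $\E f(\theta)^2\le C$.

\emph{Step 1: a formula for $t$.} For $T_n^{\C}$ let $\mathcal P^{(l)}=\mathcal P_{n+l}$ and $[\theta,\theta']=\sin\frac{\theta-\theta'}2$, and let $\mathcal Q_l$ be the space of homogeneous polynomials of degree $l$ in $\cos\frac\theta2$ and $\sin\frac\theta2$. For $T_n^\pm$ let $\mathcal P^{(l)}=\mathcal P_{n+2l}$ and $[\theta,\theta']=\cos\theta-\cos\theta'$, and let $\mathcal Q_l$ be the space of polynomials of degree at most $l$ in $\cos\theta$. With $m=\dim\HH$, we have in all cases
\[
\dim\mathcal P^{(l)}=m+l,\qquad\dim\mathcal Q_l=l+1,\qquad\mathcal Q_l\cdot\mathcal P^{(l')}\subset\mathcal P^{(l+l')}.
\]
Put $\pi_j\coloneqq\prod_{i\ne j}[\,\cdot\,,\theta_i]\in\mathcal Q_{2k-2}$. There is $\varepsilon_1=\varepsilon_1(k,\varepsilon)>0$ such that all but a fraction $\varepsilon/2$ of the tuples $\bt$ satisfy $|\pi_j(\theta_j)|\ge\varepsilon_1$ and $|\sin\theta_j|\ge\varepsilon_1$ for every $j$. Fix such a tuple and $E\in\mathcal E$.

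Consider the homogeneous linear system
\begin{equation}\label{system}
\int f\chi\phi+\sum_{j=1}^\nu b_j\phi(\theta_j)=0\qquad\text{for all }\phi\in\mathcal P^{(k-1)}
\end{equation}
for $\chi\in\mathcal P^{(1-k)}$ and $b\in\R^\nu$. It has $m+k-1$ equations and $m+k$ unknowns, and hence a non-zero solution. Suppose that $\chi(\theta_j)\ne0$ for all $j$, and set $t_j=nb_j/\chi(\theta_j)$. Applying \eqref{system} to the elements of $\mathcal Q_{k-1}\cdot\mathcal P_n$ shows that the $k$-dimensional space $\mathcal Q_{k-1}\chi\subset\mathcal P_n$ lies in the kernel in question.

Let $A_j$ be the operator on $\mathcal P^{(1-k)}$ with the form $\int f\pi_j\phi\phi'$. Define $\kappa_j\in\mathcal P^{(1-k)}$ by $\int\kappa_j\phi=n^{-1/2}\phi(\theta_j)$. Testing \eqref{system} with the elements of $\pi_j\mathcal P^{(1-k)}$ gives
\[
A_j\chi+\sqrt n\,b_j\pi_j(\theta_j)\kappa_j=0 .
\]
Suppose that every $A_j$ is invertible and that $\gamma_j\coloneqq\int\kappa_jA_j^{-1}\kappa_j\ne0$. Then $\chi$ and all $b_j$ are non-zero, and $\chi(\theta_j)=-nb_j\pi_j(\theta_j)\gamma_j\ne0$. Therefore
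\[
t_j=-\frac1{\pi_j(\theta_j)\gamma_j}.
\]
It remains to show that, for all $K_1\geq1$,
\begin{equation}\label{anticonc}
\PP\big(A_j\text{ is singular or }|\gamma_j|<1/K_1\big)\le CK_1^{-1/2}.
\end{equation}

\emph{Step 2: proof of \eqref{anticonc}.} Write $\mathcal P^{(1-k)}=\mathcal P_{n'}$ and $\mathsf D(\varphi)=\sin\frac{n'\varphi}2/\sin\frac\varphi2$. The function $\sqrt n\,\kappa_j(\theta)$ equals $\mathsf D(\theta-\theta_j)$ for $T_n^{\C}$ and $\frac12(\mathsf D(\theta-\theta_j)\pm\mathsf D(\theta+\theta_j))$ for $T_n^\pm$. Hence, with $\rho(\theta)\coloneqq1+n\dist(\theta,\pm\theta_j+2\pi\mathbb Z)$,
\begin{equation}\label{kernel}
\int\kappa_j^2\ge c,\qquad\kappa_j^2\le Cn\rho^{-2},\qquad n\int\rho^{-4/3}\le C .
\end{equation}
Let $w\in\R^d$ be such that replacing $x$ by $x+uw$ adds to $f$ the Fourier modes $|l|<n$ of $u\pi_j\rho^{-2/3}$. This is possible since that function is real and $2\pi$-periodic, and even in the case of $T_n^\pm$. By Parseval's identity and \eqref{kernel}, $|w|\le C$. For $\phi,\phi'\in\mathcal P^{(1-k)}$ the product $\pi_j\phi\phi'$ has degree less than $n$. So the shift replaces $A_j$ by $A_j+uD$, where $D$ is the positive definite operator with the form $\int\pi_j^2\rho^{-2/3}\phi\phi'$.

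Let $\gamma(u)=\int\kappa_j(A_j+uD)^{-1}\kappa_j$ and $v=(A_j+iD)^{-1}\kappa_j$. Then $-\im\gamma(i)=\int\pi_j^2\rho^{-2/3}|v|^2$, and by the Cauchy--Schwarz inequality
\[
c\le\int\kappa_j^2=\int\big(f\pi_j+i\pi_j^2\rho^{-2/3}\big)\kappa_jv
\le\Big(\int(|f|+C)^2\rho^{2/3}\kappa_j^2\Big)^{1/2}|\gamma(i)|^{1/2}.
\]
Together with \eqref{kernel} this gives $\E|1/\gamma(i)|\le C$.

The real rational function $1/\gamma$ maps the upper half-plane into itself. By the Poisson formula it maps the standard Cauchy law to the Cauchy law with pole $1/\gamma(i)$. Hence the set of $u\in[-1,1]$ with $|\gamma(u)|<1/K_1$ has Lebesgue measure at most $C|1/\gamma(i)|/K_1$. Moreover, $A_j+uD$ is singular for finitely many $u$ only. If $\mathcal B\subset\R^d$ is the event in \eqref{anticonc}, Fubini's theorem therefore yields a deterministic $u\in[-1,1]$ with $\PP(x+uw\in\mathcal B)\le C/K_1$. Finally, the formula for the shifted Gaussian density and the Cauchy--Schwarz inequality give
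\[
\PP(x\in\mathcal B)\le e^{|w|^2/2}\,\PP(x+uw\in\mathcal B)^{1/2},
\]
which proves \eqref{anticonc}.
\end{proof}

In order to measure neighbourhoods within a fibre, we take $z=E+i/n$ from now on and set
\[
F\coloneqq\big(1+n^2(A-E)^2\big)^{-1},\qquad g_{ij}\coloneqq e_{\theta_i}^TGe_{\theta_j},\qquad\mu_j\coloneqq\im g_{jj}.
\]
Then $F=R^*R$, and $\im g=n[e_{\theta_i}^TFe_{\theta_j}]$ is positive semi-definite. Writing $\E_{\bt}$ for the average over $\bt$, Lemma \ref{lem_structure}(iii) gives
\begin{equation}\label{averages}
\E_{\bt}\,\mu_j=\tr F,\qquad\E_{\bt}\prod_j\mu_j=(\tr F)^\nu,\qquad\E_{\bt}|g_{ij}|^2=\tr F\quad(i\ne j).
\end{equation}

\begin{definition}
Given $E$, $\bt$ and $\varepsilon>0$, a point $x$ is \emph{regular} if for all $i,j$
\begin{enumerate}
\item[(R1)] $\tr F\le1/\varepsilon$, $\ \mu_j\ge\varepsilon$ and $|\langle x,\tau_{\theta_j}\rangle|\le1/\varepsilon$,
\item[(R2)] $\det\im g\ge\varepsilon\prod_j\mu_j$,
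\item[(R3)] $|g_{ij}|^2\le\mu_i\mu_j/\varepsilon$.
\end{enumerate}
A fibre is \emph{regular} if it contains a regular point.
\end{definition}

\begin{lemma}\label{lem_fibre}
Let $x^0$ be regular and put $\mu_j^0=\mu_j(x^0)$. Parametrize its fibre by $x=x^0+\sum_jt_j\tau_{\theta_j}$, and set $\varphi_j\coloneqq\arctan(\mu_j^0t_j)$. Then, with constants depending on $k$ and $\varepsilon$ only,
\[
\mu_j(x)\asymp\frac{d\varphi_j}{dt_j}\qquad\text{and}\qquad\tr F(x)\le\frac1\varepsilon+2\nu\qquad\text{for all }t\in\R^\nu .
\]
The conditional Gaussian density of $t$ is bounded above, and it is bounded below on $[-K,K]^\nu$ by a constant $c(k,\varepsilon,K)>0$.
\end{lemma}

\begin{proof}
Let $N(t)=[g_{ij}(x)/(\mu_i^0\mu_j^0)^{1/2}]$. The matrix $\im N(0)$ has unit diagonal. So (R2) and (R3) give $\im N(0)\ge c$ and $\|N(0)\|\le C$. Hence $M=N(0)^{-1}$ satisfies $\|M\|\le C$ and $-\im M\ge c$. By the resolvent identity,
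\[
N(t)=(M+u)^{-1},\qquad u=\diag(\mu_j^0t_j).
\]
In particular $\|N(t)\|\le C$. The matrix $N(t)(u-i)=\mathrm{Id}-N(t)(M+i)$ and its inverse $(u-i)^{-1}(M+u)$ are both bounded. Since $\im N(t)=N(t)^*(-\im M)N(t)$, we obtain
\[
\frac{\mu_j(x)}{\mu_j^0}\asymp|N(t)\delta_j|^2\asymp\frac1{1+(\mu_j^0t_j)^2},
\]
which is the first claim. The second one follows from interlacing, because $A$ changes by a matrix of rank at most $\nu$ and the function $\lambda\mapsto(1+n^2(\lambda-E)^2)^{-1}$ has total variation $2$.

By (R1) and (R2) the $e_{\theta_j}$ are linearly independent. Hence the $\theta_j$ are distinct, and for $T_n^\pm$ no two of them are opposite. By \eqref{gram}, the eigenvalues of the Gram matrix of the $\tau_{\theta_j}$ lie in $[\frac12,2]$. The last claim follows from this and (R1).
\end{proof}

\begin{lemma}\label{lem_many}
There are $\varepsilon,c_1>0$ such that, for large $n$, the fibre through $x$ is regular with $\Q$-probability at least $c_1$.
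\end{lemma}

\begin{proof}
\emph{Step 1: Wegner and Minami estimates.} Write $F_{\theta\theta'}=e_\theta^TFe_{\theta'}$. By \eqref{derivatives}, the scalar product of $dR(\tau_\theta)$ and $dR(\tau_{\theta'})$ is $n^2F_{\theta\theta'}^2$. We apply Lemma \ref{lem_area} with $\lambda=0$ to an orthonormal basis of the span of one or two of the $\tau_\theta$. This gives $\E F_{\theta\theta}\le C/n$ and
\[
\E\big[F_{\theta\theta}F_{\theta'\theta'}-F_{\theta\theta'}^2\big]\le\E\big[(F_{\theta\theta}^2F_{\theta'\theta'}^2-F_{\theta\theta'}^4)^{1/2}\big]\le C/n^2 .
\]
Summing over $\Theta$ and using $\tr F^2\le\tr F$, we get $\E(\tr F)^2\le C$ for every $E$.

\emph{Step 2: many eigenvalues near $E$.} Divide $\mathcal E$ into cells of a common length in $[\frac1{2n},\frac1n]$. By Step 1, the number of eigenvalues in a cell has a bounded second moment. As $\E\N_A(\mathcal E)\ge\varepsilon_0n$, the Cauchy--Schwarz inequality shows that the expected number of occupied cells is at least $cn$. The spans of all runs of $\nu$ successive occupied cells add up to at most $\nu|\mathcal E|$. So all but $\nu+\nu|\mathcal E|n/K$ occupied cells begin a run whose span is at most $K/n$. Using Markov's inequality for $\tr F$ as well, we can fix $K$ such that the event
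\[
\mathcal D\coloneqq\big\{\tr F\le K,\ \N_A([E-K/n,E+K/n])\ge\nu\big\}
\]
has $\Q(\mathcal D)\ge c$. This event does not depend on $\bt$. By the Cauchy--Binet formula, $\E_{\bt}\det\im g$ is $\nu!$ times the $\nu$-th elementary symmetric function of the eigenvalues of $F$. On $\mathcal D$ this is at least $(1+K^2)^{-\nu}$. Hence
\begin{equation}\label{mass}
\E_{\Q}[\one_{\mathcal D}\det\im g]\ge c_0>0 .
\end{equation}

\emph{Step 3: discarding irregular points.} Let $\varepsilon\le1/K$ and recall that $\det\im g\le\prod_j\mu_j$. By \eqref{averages}, the points at which (R2), the condition $\mu_j\ge\varepsilon$, or (R3) with $i\ne j$ fails contribute at most $C\varepsilon$ to \eqref{mass}.

The two remaining conditions involve a single $\theta_j$. Averaging over the other coordinates of $\bt$ bounds their contribution by
\[
K^{\nu-1}\sum_j\E_{\Q}\Big[\mu_j\,\one\big\{\mu_j<\sqrt\varepsilon\,|g_{jj}|\ \text{ or }\ |\langle x,\tau_{\theta_j}\rangle|>1/\varepsilon\big\}\Big].
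\]
If $e_{\theta_j}=0$, then $\mu_j=0$. Otherwise, on a line $x+t\tau_{\theta_j}$ we have $g_{jj}=1/(t-\zeta)$ with $\im\zeta>0$. Thus $\mu_j\,dt=|d\arg g_{jj}|$, and $\arg g_{jj}$ runs monotonically through $(0,\pi)$. The first event restricts this argument to a set of length $O(\sqrt\varepsilon)$, and on the second event the conditional density of $t$ is $O(\varepsilon)$. So the contribution is at most $C\sqrt\varepsilon$.

For a sufficiently small fixed $\varepsilon$ we conclude that
\[
\E_{\Q}\Big[\one\{x\text{ is regular}\}\prod_j\mu_j\Big]\ge c_0/2 .
\]
By Lemma \ref{lem_fibre}, the conditional expectation of $\prod_j\mu_j$ on a regular fibre is at most $C\pi^\nu$. The lemma follows.
\end{proof}

\section{The Proofs of Theorems \ref{thm_upper}, \ref{thm_lower} and \ref{thm_hankel}}\label{sec_proofs}

\begin{proof}[Proof of Theorems \ref{thm_upper} and \ref{thm_hankel}]
We may assume that $I=[E-\eta,E+\eta]$ with $\eta\le\frac1{2n}$, and we use the notation of Subsection \ref{subsec_upper}. Put $\nu=k+\ell$. Thus $\nu=2k-1$ in the Toeplitz cases and $\nu=2k-3$ for $H_n$. By (A2),
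\[
\PP(|x|>\eta^{-2})\le\eta^{4k}\,\E|x|^{2k}\le C\eta^{4k}n^k\le C\eta^{3k}.
\]
It therefore suffices to consider the event $\mathcal G\coloneqq\{\N_A(I)\ge k,\ |x|\le\eta^{-2}\}$. On $\mathcal G$ we have $|E|\le\|A\|+\eta$, and so
\[
c\eta^3\le\frac\eta{\|A-z\|}\le\|R\beta\|\le\|Y\|_2\le\|W\|_2\le C\eta^{-2}.
\]
Hence there is a deterministic set $\Lambda$ of at most $C\log(1/\eta)$ powers of two such that, on $\mathcal G$, some $\lambda\in\Lambda$ satisfies $\frac12<\lambda\|Y\|_2\le1$.

Fix $\vartheta=(\bt,\bt')\in\Theta^k\times(\Theta')^\ell$. Choose an orthonormal basis of the real span of the real and imaginary parts of the vectors $\tau_{\vartheta_j}$, and define
\[
\Delta(\vartheta)\coloneqq\sum_{\lambda\in\Lambda}\sum_f\one\{\lambda\|Y\|_2\le1\}\,\Jac_f(R,\lambda Y),
\]
where $f$ runs through the $\nu$-element subsets of this basis. The ranges of all $A(f_i)$ lie in the span of the real and imaginary parts of the $e_{\vartheta_j}$. So Lemma \ref{lem_area} gives
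\begin{equation}\label{delta}
\E\Delta(\vartheta)\le C\log(1/\eta).
\end{equation}

Let $x\in\mathcal G$, choose $\lambda\in\Lambda$ as above, and let $\alpha_1,\dots,\alpha_\nu$ be small forms. By \eqref{small}, each $\alpha_i$ is bounded on $\R^d$ by $C\eta$ times the seminorm $\tau\mapsto|d(R,\lambda Y)(\tau)|$. Diagonalizing this seminorm on the span of $f$, we find
\[
|\det[\alpha_i(f_j)]|\le C\eta^\nu\Jac_f(R,\lambda Y).
\]
The $\tau_{\vartheta_j}$ have bounded complex coefficients in the chosen basis. By multilinearity,
\[
|\det[\alpha_i(\tau_{\vartheta_j})]|\le C\eta^\nu\Delta(\vartheta).
\]
We apply this to the forms of Lemma \ref{lem_det} and sum over $\bt\in\mathcal T$ and all $\bt'$. In view of \eqref{total} we obtain the pointwise inequality
\[
\one_{\mathcal G}\le C\eta^\nu\sum_\iota\sum_{\bt\in\Theta^k}\sum_{\bt'\in(\Theta')^\ell}\frac{\Delta(\bt,\bt')}{\prod_b|y(\theta'_b)-y(\theta_{\iota(b)})|},
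\]
where $\iota$ runs through all injections. Now we take expectations and use \eqref{delta}. Since $\iota$ is injective, the remaining sum factorizes, and Lemma \ref{lem_structure}(iv) yields
\[
\PP(\mathcal G)\le C\eta^\nu\log(1/\eta)\,n^{k-\ell}(n^2\log^2n)^\ell\le C(n\eta)^\nu\log^{2\ell+1}(1/\eta).
\]
As $2\ell+1\le\nu$, both theorems follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We use the notation of Subsection \ref{subsec_lower} and put $I_E=[E-\frac s{2n},E+\frac s{2n}]$. Take $\varepsilon$ and $c_1$ from Lemma \ref{lem_many}. The variables $\langle x,\tau_{\theta_j}\rangle$ have bounded variance. So by Lemma \ref{lem_degenerate}, with $\Q$-probability at least $c_1/2$ the fibre through $x$ contains both a regular point $x^0$ and a point $x^*$ with
\[
\dim\ker(A(x^*)-E)\ge k,\qquad|\langle x^*,\tau_{\theta_j}\rangle|\le C\quad\text{for all }j .
\]
Fix such a fibre. In the coordinates of Lemma \ref{lem_fibre} let $x^*$ correspond to $t^*$ and $\varphi^*$. By (R1) and \eqref{gram} we have $|t^*|\le C$.

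Let $c_2\le\pi/4$ be a small constant. Let $\mathcal B$ be the box in which each $\varphi_j$ ranges over an interval of length $c_2s$ that starts at $\varphi_j^*$ and extends towards, and possibly beyond, zero. On $\mathcal B$ we have $|t_j|\le\max(|t_j^*|,1/\mu_j^0)\le C$. Hence the conditional density of $t$ is bounded below on $\mathcal B$.

If $\psi$ is a unit eigenvector whose eigenvalue lies within $1/n$ of $E$, then $\psi\psi^T\le2F$, and hence $\hat\psi(\theta_j)^2\le2\mu_j/n$. Consider a segment in the $\varphi$-coordinates from $\varphi^*$ to a point of $\mathcal B$. Along it the eigenvalues can be parametrized analytically. By first order perturbation theory and Lemma \ref{lem_fibre}, each of them satisfies
\[
|d\lambda|\le\sum_j\hat\psi(\theta_j)^2|dt_j|\le\frac Cn\sum_j|d\varphi_j|
\]
as long as it stays within $1/n$ of $E$. If $c_2$ is small enough, the $k$ eigenvalues that start at $E$ therefore remain in $I_E$. Thus $\mathcal B$ is contained in the event
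\[
\mathcal A\coloneqq\{\N_A(I_E)\ge k,\ \tr F\le1/\varepsilon+2\nu\}.
\]
Again by Lemma \ref{lem_fibre}, $\int_{\mathcal B}\prod_j\mu_j\,dt\ge cs^\nu$. Integrating over the fibres gives
\[
\E_{\Q}\Big[\one_{\mathcal A}\prod_j\mu_j\Big]\ge cs^\nu .
\]
The event $\mathcal A$ does not depend on $\bt$. By \eqref{averages}, the left-hand side equals $\E_{\Q}[\one_{\mathcal A}(\tr F)^\nu]$, which is at most $C\,\Q(\N_A(I_E)\ge k)$. Since $\nu=2k-1$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_gaps}]
After reversing the rows in the Hankel case, each of our matrices is a compression of a circulant matrix of size $2n$ whose eigenvalues are centred Gaussian variables of bounded variance. Hence $\|A\|\le\log n$ with probability tending to one. Let $\delta=n^{-1-1/(\alpha-1)}(\log n)^{-3}$. There are $O(\delta^{-1}\log n)$ intervals of length $2\delta$ such that every subinterval of $[-\log n,\log n]$ of length at most $\delta$ lies in one of them. By Theorems \ref{thm_upper} and \ref{thm_hankel}, the probability that one of these intervals contains $k$ eigenvalues is at most
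\[
Cn(n\delta)^{\alpha-1}(\log n)^{\alpha+1}=C(\log n)^{4-2\alpha}.
\]
This tends to zero because $\alpha\geq3$.

For the second claim let $0<\delta\le1/n$. The set of $E$ with $\N_A([E-\frac\delta2,E+\frac\delta2])\ge k$ has Lebesgue measure at most $\delta\cdot\#\{i:\lambda_{i+k-1}-\lambda_i\le\delta\}$. It remains to apply Theorem \ref{thm_lower} with $\mathcal E=[-2,2]$ and $s=n\delta$.
\end{proof}

We conclude with comments on the relation to earlier methods and on the limits of the argument.

\begin{remark}
Spectral averaging over Fourier coordinates was applied to random Toeplitz matrices in \cite{SV}. The bounds in Step 1 of Lemma \ref{lem_many} are the usual Wegner and Minami estimates \cite{Min,CGK}, and Jacobians of eigenvalues with respect to a few random variables were used for the Anderson model by Klopp \cite{Klo}. The description of the kernel of a Toeplitz matrix by multiples of a single polynomial, on which Lemma \ref{lem_degenerate} rests, is classical \cite{HR}. What carries the upper bounds beyond the Poisson exponent is identity \eqref{key}. It shows that the derivatives of the shifted matrix $B$ give small forms as well, and these remain independent of the usual ones even if the eigenvectors have almost disjoint supports in frequency.

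Two questions remain open. Firstly, the logarithms in the upper bounds arise from Lemma \ref{lem_structure}(iv) and from the dyadic decomposition of $\|Y\|_2$. Because of them, our theorems do not exclude a Poisson limit for intervals of length $s/n$ with $s$ fixed. Secondly, the displacement equation for $H_n$ has rank four, so that $V_0$ has codimension three in $V$. For Hankel matrices we therefore prove no repulsion for $k=2,3$. We also have no lower bound for them, and we do not claim that the exponent $2k-3$ is optimal.
\end{remark}

\end{document}
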